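\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\Ci}{(C)\!\int}

\begin{document}
\title{The Mass Transport Problem for Typical Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We examine which parts of the Monge--Kantorovich theory hold for a capacity that is typical in the sense of Baire category. For every finite $k\geq2$, we prove that the extreme points are dense among the $k$-monotone capacities on a perfect compact metric space. Consequently, a typical such capacity has exactly one $k$-monotone transport plan with each probability measure. For a typical pair of supermodular capacities, Kantorovich duality and cyclical monotonicity fail for every continuous cost that is not a sum of two functions of one variable. On the other hand, for a typical supermodular capacity, Kantorovich's problem is still the relaxation of Monge's problem.
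\end{abstract}
\maketitle

\section{Introduction}

The problem posed by Kantorovich \cite{K} in 1942 asks for the cheapest coupling of two probability measures $\mu$ and $\nu$ on compact metric spaces $X$ and $Y$. The price of a coupling is the integral of a continuous function $c:X\times Y\rightarrow[0,\infty)$. Four facts account for much of the usefulness of this problem. Optimal plans have $c$-cyclically monotone supports. The optimal cost is the value of a dual problem. It depends continuously on the marginals. Finally, when $\mu$ has no atoms, it equals the infimum in Monge's problem, where only plans induced by maps are allowed. See Ambrosio \cite{Amb}, Pratelli \cite{Pr} and Villani \cite{Vil}.

Gal and Niculescu \cite{GN} asked how much of this theory survives when probabilities are replaced by the capacities of Choquet \cite{Ch}. For supermodular capacities $\mu$ and $\nu$ they considered
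\[
V_2(\mu,\nu)=\min\Big\{\Ci_{X\times Y}c\,d\pi:\pi\text{ is supermodular with marginals }\mu,\nu\Big\}
\]
and the dual value
\[
D(\mu,\nu)=\sup\Big\{\Ci_X\varphi\,d\mu+\Ci_Y\psi\,d\nu:\varphi(x)+\psi(y)\leq c(x,y)\Big\},
\]
where $\varphi$ and $\psi$ are continuous. From a cyclical monotonicity argument they inferred the formula
\begin{equation}
V_2(\mu,\nu)=D(\mu,\nu).\label{dual}
\end{equation}

Later work has dealt with finite spaces or with special capacities. See Torra \cite{To}, Lorenzini, Petturiti and Vantaggi \cite{LPV} for belief functions, and Caprio \cite{Ca} for contaminated probabilities. Ghossoub, Saunders and Zhang \cite{GSZ} showed that, on finite spaces and without the supermodularity constraint, a single plan is optimal for all costs. B\'erczi, Geh\'er, Imolay, Lov\'asz, Maga and Schwarcz \cite{BG} proved a coupling theorem which implies that supermodular plans always exist.

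Our purpose is to settle the status of the four facts above for typical capacities. A property is called \emph{typical} if it holds on a dense $G_\delta$ set. The first three facts fail, while the fourth survives.

The reason lies in the geometry of the compact convex set $\Ch_k(X)$ of $k$-monotone capacities, the supermodular ones being the case $k=2$. For $k=\infty$, Choquet \cite{Ch} found its extreme points, and they form a closed set. For $k=2$ and finite $X$, their study goes back to Edmonds \cite{Ed} and Shapley \cite{Sh}, and large families were constructed by Nguyen \cite{Ng} and by Loho, Padrol and Poullot \cite{LPP}. After the preliminaries of Section 2, we prove in Section 3 that, if $X$ is perfect (has no isolated points), then \emph{the extreme points of $\Ch_k(X)$ are dense for every finite $k\geq2$} (Theorem \ref{dense}). Similar phenomena are known for Poulsen's simplex \cite{Po}, for convex functions of two variables \cite{Jo} and for coherent lower previsions \cite{DC}.

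Section 4 gives the consequences for transport. A typical $\mu\in\Ch_k(X)$ has only one $k$-monotone plan with any probability measure, namely the product (Theorem \ref{unique}). Hence the optimal cost is discontinuous at every classical problem in which the independent coupling is not optimal (Corollary \ref{unstable}). For a typical pair of supermodular capacities on perfect spaces, every supermodular plan has support $X\times Y$. For such a pair, cyclical monotonicity and (\ref{dual}) hold only when $c(x,y)=\varphi(x)+\psi(y)$ (Theorem \ref{pairs}).

In Section 5 we show that all supermodular plans issuing from a typical supermodular capacity are limits of plans induced by maps. For strictly supermodular targets on finite sets, the Monge and Kantorovich values coincide (Theorem \ref{monge}). The paper closes with explicit finite examples, which show that even a rough estimate of $V_2$ requires exponentially many values of $\mu$ (Theorem \ref{finite}).

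\section{Preliminaries on $k$-monotone capacities and transport plans}

Throughout, $X$ and $Y$ are nonempty compact metric spaces and $c:X\times Y\rightarrow[0,\infty)$ is continuous. Set functions are defined on the Borel sets and vanish at $\emptyset$. A \emph{capacity} is a monotone set function of total mass $1$.

\begin{definition}
A set function $\rho$ is $k$-monotone if
\[
\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\rho\Big(A\cup\bigcup_{i\in I}B_i\Big)\geq0
\]
whenever $1\leq j\leq k$ and the Borel sets $A,B_1,\dots,B_j$ are pairwise disjoint.
\end{definition}

On a finite space it suffices, by telescoping, to test singletons $B_i$. From now on $k$ is an integer with $k\geq2$. Then $k$-monotonicity is equivalent to monotonicity together with the inequalities
\begin{equation}
\rho\Big(\bigcup_{i=1}^kA_i\Big)\geq\sum_{\emptyset\neq I\subset\{1,\dots,k\}}(-1)^{|I|+1}\rho\Big(\bigcap_{i\in I}A_i\Big);\label{km}
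\end{equation}
see \cite{CJ}. Thus the $2$-monotone capacities are the supermodular ones. The push-forward $(T\#\rho)(B)=\rho(T^{-1}(B))$ by a Borel map preserves $k$-monotonicity.

The Choquet integral of a bounded Borel function $f\geq0$ is
\[
\Ci f\,d\mu=\int_0^\infty\mu(\{f\geq t\})\,dt.
\]
It extends to all bounded Borel functions so as to commute with the addition of constants. It is affine in $\mu$, and it is monotone and $1$-Lipschitz in $f$ for the supremum norm. It is superadditive in $f$ when $\mu$ is supermodular. See \cite{Den}.

For a supermodular capacity we have $\mu(A\cap G)\leq\mu(A)\leq\mu(A\cap G)+1-\mu(G)$. Therefore, if $f$ and $g$ take values in an interval of length $L$ and agree on $G$, then
\begin{equation}
\Big|\Ci f\,d\mu-\Ci g\,d\mu\Big|\leq L\,(1-\mu(G)).\label{close}
\end{equation}

A capacity is \emph{regular} if $\mu(A)=\sup\{\mu(K):K\subset A\text{ compact}\}$ for all Borel sets $A$, and $\mu(K)=\inf\{\mu(U):U\supset K\text{ open}\}$ for all compact sets $K$. Let $\Ch(X)$ be the set of regular capacities. As in \cite{GN}, we identify capacities with functionals by means of the following known result; see \cite{EW}, \cite{OV} and \cite{Zh}.

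\begin{theorem}
The Choquet integral is a bijection from $\Ch(X)$ onto the set of monotone, comonotonically additive functionals $I$ on $C(X)$ with $I(1)=1$. For the topology of pointwise convergence on $C(X)$, the set $\Ch(X)$ is compact and metrizable.
\end{theorem}

By Urysohn's lemma, $\mu(U)=\sup\{\Ci f\,d\mu:f\in C(X),\ f\leq\chi_U\}$ for open $U$. So $\mu\mapsto\mu(U)$ is lower semicontinuous. Similarly, $\mu\mapsto\mu(K)$ is upper semicontinuous for compact $K$.

Let $\Ch_k(X)$ be the set of $k$-monotone elements of $\Ch(X)$. They are upper continuous, that is, continuous along decreasing sequences of Borel sets. This is Choquet's theorem on strongly subadditive capacities \cite{Ch}, applied to the conjugate $A\mapsto1-\mu(X\setminus A)$. We say that $\mu$ is \emph{carried} by $E$ if $\mu(A)=\mu(A\cap E)$ for all $A$. Capacities carried by finite sets are regular.

\begin{lemma}\label{basic}
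$(a)$ The set $\Ch_k(X)$ is compact and convex.

$(b)$ Every $k$-monotone capacity defines the same functional on $C(X)$ as an element of $\Ch_k(X)$, called its regularization. The elements carried by finite sets are dense in $\Ch_k(X)$.

$(c)$ A capacity $\mu\in\Ch_k(X)$ is an extreme point if and only if every decomposition $\mu=\rho+\rho'$ into $k$-monotone set functions satisfies $\rho=\rho(X)\mu$. If $E\subset X$ is finite, the extreme points of $\Ch_k(E)$ are extreme in $\Ch_k(X)$.
\end{lemma}

\begin{proof}
$(a)$ Convexity is clear. Let $\mu_n\in\Ch_k(X)$ converge to $\mu$ in $\Ch(X)$, and let $A_1,\dots,A_k$ be compact. Denote by $S_r$ the union, or one of the intersections, of their closed $r$-neighborhoods. For $r'<r$ the set $S_{r'}$ lies in the interior of $S_r$. Hence $\mu_n(S_r)\rightarrow\mu(S_r)$ at each continuity point of the monotone function $r\mapsto\mu(S_r)$. Letting $n\rightarrow\infty$ and then $r\downarrow0$ gives (\ref{km}) for $\mu$ and the sets $A_i$. For Borel sets $A_i$, choose compact sets $K_I\subset\bigcap_{i\in I}A_i$ of nearly the same capacity, and apply (\ref{km}) to the sets $\bigcup_{I\ni i}K_I$.

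$(b)$ Take Borel maps $\tau_n:X\rightarrow X$ with finite range that converge uniformly to the identity. For $f\in C(X)$,
\[
\Ci f\,d(\tau_n\#\mu)=\Ci f\circ\tau_n\,d\mu\rightarrow\Ci f\,d\mu .
\]
Both assertions now follow from $(a)$.

$(c)$ For $A'\subset A$ we have $0\leq\rho(A)-\rho(A')\leq\mu(A)-\mu(A')$. So $\rho$ and $\rho'$ inherit the regularity of $\mu$, and they are carried by every set that carries $\mu$. It remains to normalize them.
\end{proof}

For $\mu\in\Ch_k(X)$ and $\nu\in\Ch_k(Y)$, let $\Pi_k(\mu,\nu)$ be the set of \emph{plans} $\pi\in\Ch_k(X\times Y)$ such that $\pi(A\times Y)=\mu(A)$ and $\pi(X\times B)=\nu(B)$ for all Borel sets $A$ and $B$. Put
\[
\Cost(\pi)=\Ci c\,d\pi,\qquad V_k(\mu,\nu)=\inf_{\pi\in\Pi_k(\mu,\nu)}\Cost(\pi).
\]
The marginals of a regular capacity are regular. They are therefore determined by integrals of continuous functions, and they depend continuously on $\pi$. By compactness, $V_k$ is lower semicontinuous, and the infimum is attained whenever a plan exists.

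The \emph{support} of $\pi$ consists of the points all of whose open neighborhoods have positive capacity. Regularizing a plan preserves its marginals and its cost, and does not increase its values on open sets. So our conclusions about optimal costs and full supports remain valid if nonregular plans are admitted.

Superadditivity gives $D\leq V_k$. By the usual passage to $c$-transforms and the Arzel\`a--Ascoli theorem, the supremum defining $D$ may be restricted to a compact subset of $C(X)\times C(Y)$ that depends only on $c$. Hence the supremum is attained and $D$ is continuous.

When $\nu$ is a probability measure, the \emph{product plan} $\mu\otimes\nu\in\Pi_k(\mu,\nu)$ is defined by
\begin{equation}
\Ci f\,d(\mu\otimes\nu)=\int_Y\Big(\Ci_Xf(x,y)\,d\mu(x)\Big)d\nu(y),\qquad f\in C(X\times Y).\label{prod}
\end{equation}
If $\nu$ has finite support, the right side is the Choquet integral for the $k$-monotone capacity $S\mapsto\sum_y\nu(\{y\})\mu(S^y)$, where $S^y=\{x:(x,y)\in S\}$. Existence in general follows by approximating $\nu$ and using Lemma \ref{basic}.

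The construction in the next proof is that of \cite[Theorem 3.3]{BG}, written for supermodular functions.

\begin{lemma}\label{exist}
If $\mu\in\Ch_2(X)$ and $\nu\in\Ch_2(Y)$, then $\Pi_2(\mu,\nu)\neq\emptyset$ and
\[
V_2(\mu,\nu)\leq\Ci_Y\Big(\Ci_Xc(x,y)\,d\mu(x)\Big)d\nu(y).
\]
\end{lemma}

\begin{proof}
The right side is continuous in $(\mu,\nu)$ and $V_2$ is lower semicontinuous, so we may assume that $X$ and $Y$ are finite. Let $g(y)$ be the inner integral. By \cite{Sh}, there are probability measures $p\geq\mu$ and $q\geq\nu$ with $\int g\,dq=\Ci g\,d\nu$. Define $p\otimes\nu$ symmetrically to $\mu\otimes q$, and put
\[
b=\mu\otimes q+p\otimes\nu-p\otimes q,\qquad\pi(S)=\max_{S'\subset S}b(S').
\]
The function $b$ is supermodular. Taking unions and intersections of maximizers shows that the monotone function $\pi$ is supermodular too. We have $b\leq\mu\otimes q$ and $b\leq p\otimes\nu$, and $\pi$ obeys the same bounds. Since $b(A\times Y)=\mu(A)$ and $b(X\times B)=\nu(B)$, it follows that $\pi\in\Pi_2(\mu,\nu)$. Finally, $\Cost(\pi)\leq\Cost(\mu\otimes q)=\int g\,dq$.
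\end{proof}

\section{The density of extreme capacities}

\begin{theorem}\label{dense}
If $X$ is perfect and $2\leq k<\infty$, then the extreme points of $\Ch_k(X)$ form a dense $G_\delta$ subset of $\Ch_k(X)$.
\end{theorem}

To approximate a convex combination of extreme capacities, we place its terms on disjoint finite sets. We then add a term of small relative mass, chosen so that certain $k$-monotonicity inequalities become equalities. These equalities lock the weights of all the terms together.

For a finite set $Z$ and disjoint subsets $J,A\subset Z$, write
\[
\Delta_J\rho(A)=\sum_{I\subset J}(-1)^{|J\setminus I|}\rho(A\cup I).
\]
For $j\geq1$, let $\mathcal C_j(Z)$ be the cone of $j$-monotone set functions on $Z$. We call $\rho$ a \emph{summand} of $\lambda$ in $\mathcal C_j(Z)$ if both $\rho$ and $\lambda-\rho$ belong to this cone. In that case
\begin{equation}
|J|\leq j\text{ and }\Delta_J\lambda(A)=0\quad\text{imply}\quad\Delta_J\rho(A)=0,\label{tight}
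\end{equation}
the case $J=\emptyset$ included. A nonzero $\lambda\in\mathcal C_j(Z)$ is \emph{$j$-extreme} if all its summands are multiples of $\lambda$. We write $A\cup x$ for $A\cup\{x\}$.

\begin{lemma}\label{block}
Let $M$ be a finite set with $|M|>j\geq1$. Put $s_j(\emptyset)=0$ and $s_j(B)=\binom{|B|-1}{j-1}$ for $\emptyset\neq B\subset M$. Then $s_j$ is $j$-extreme, and for $|J|\geq j$,
\begin{equation}
\Delta_Js_j(B)=\begin{cases}(-1)^{|J|-j}&\text{if }B=\emptyset,\\0&\text{if }B\neq\emptyset.\end{cases}\label{sdiff}
\end{equation}
\end{lemma}

\begin{proof}
The function $s_j$ is a polynomial of degree $j-1$ in $|B|$, plus $(-1)^j$ times the indicator of $B=\emptyset$. This gives (\ref{sdiff}). Since $s_j$ vanishes on sets with fewer than $j$ elements, its differences of order less than $j$ vanish at $\emptyset$. By downward induction on the order, they are nonnegative everywhere. Thus $s_j\in\mathcal C_j(M)$.

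Let $\rho$ be a summand. By (\ref{tight}), it vanishes on sets with fewer than $j$ elements, and $\Delta_J\rho(B)=0$ when $|J|=j$ and $B\neq\emptyset$. If $|L|=j+1$ and $z\in L$, then
\[
\Delta_L\rho(\emptyset)=\Delta_{L\setminus z}\rho(\{z\})-\Delta_{L\setminus z}\rho(\emptyset)=-\rho(L\setminus z).
\]
So $\rho$ has the same value on any two $j$-element sets that differ by an exchange. Hence it has the same value $a$ on all $j$-element sets. Now $\rho-as_j$ vanishes on sets with fewer than $j$ elements, and all its differences of order $j$ vanish. It is therefore zero.
\end{proof}

Let $E$ and $M$ be disjoint finite sets and let $x\in E$. Given a set function $e$ on $E$ and a capacity $\sigma$ on $M$, we \emph{substitute} $\sigma$ for $x$ by putting
\[
e[\sigma](A\cup B)=(1-\sigma(B))\,e(A)+\sigma(B)\,e(A\cup x),\qquad A\subset E\setminus x,\ B\subset M.
\]

\begin{lemma}\label{subst}
$(a)$ If $e$ and $\sigma$ are $j$-extreme, then so is $e[\sigma]$.

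$(b)$ If $\rho_1$ and $\rho_2$ are $j$-extreme on disjoint finite sets $Z_1$ and $Z_2$, then $A\mapsto\rho_1(A\cap Z_1)\rho_2(A\cap Z_2)$ is $j$-extreme on $Z_1\cup Z_2$.
\end{lemma}

\begin{proof}
$(a)$ If $J\subset E\setminus x$, then $\Delta_Je[\sigma](A\cup B)$ is a convex combination of $\Delta_Je(A)$ and $\Delta_Je(A\cup x)$. If in addition $\emptyset\neq J'\subset M$, then
\begin{equation}
\Delta_{J\cup J'}e[\sigma](A\cup B)=\Delta_{J\cup x}e(A)\,\Delta_{J'}\sigma(B).\label{chain}
\end{equation}
Hence $e[\sigma]$ is $j$-monotone.

Let $\rho$ be a summand. Collapsing $M$ to the point $x$ turns $\rho$ into a summand of $e$. So there is a number $a$ with $\rho(A)=ae(A)$ and $\rho(A\cup M)=ae(A\cup x)$ for all $A\subset E\setminus x$. For fixed $A$, the function $B\mapsto\rho(A\cup B)-\rho(A)$ is a summand of a multiple of $\sigma$, and so is itself a multiple of $\sigma$. Its value at $M$ shows that it equals $a\,\Delta_{\{x\}}e(A)\,\sigma$. Thus $\rho=a\,e[\sigma]$.

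$(b)$ Adjoin a point $x$ to $Z_1$, and put $e(A)=0$ and $e(A\cup x)=\rho_1(A)$ for $A\subset Z_1$. Then $e$ is $j$-monotone. Any summand $\rho$ of $e$ vanishes on the subsets of $Z_1$, and $A\mapsto\rho(A\cup x)$ is a summand of $\rho_1$. So $e$ is $j$-extreme. Apply $(a)$ with $\sigma=\rho_2/\rho_2(Z_2)$.
\end{proof}

We come to the main construction. Let $e_1,\dots,e_N$ be $k$-extreme capacities on pairwise disjoint finite sets $E_1,\dots,E_N$. Supermodularity gives $\sum_{x\in E_i}(1-e_i(E_i\setminus x))\geq1$, so we can choose $x_i\in E_i$ with
\[
d_i=1-e_i(F_i)>0,\qquad\text{where }F_i=E_i\setminus x_i.
\]
Fix integers $n_i\geq2$, and take new pairwise disjoint sets $M_i$ with $|M_i|=(k-1)(n_i+1)>k$. This choice gives $s_k(M_i)=n_i\,s_{k-1}(M_i)$. On $M_i$ consider the capacities
\[
\sigma_i=s_k/s_k(M_i),\qquad\beta_i=s_{k-1}/s_{k-1}(M_i),
\]
and put $\kappa_i=1/s_k(M_i)$. By (\ref{sdiff}), for $J\subset M_i$ with $|J|=k$ we have
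\begin{equation}
\Delta_J\sigma_i(\emptyset)=\kappa_i,\qquad\Delta_J\beta_i(\emptyset)=-n_i\kappa_i,\label{ports}
\end{equation}
and both differences vanish at nonempty sets.

Let $Z_i=F_i\cup M_i$, $Z=\bigcup_iZ_i$ and $F=\bigcup_iF_i$. For $A\subset Z$ put
\[
\gamma(A)=\sum_{i=1}^N\frac{n_i}{d_i}\,e_i[\sigma_i](A\cap Z_i),\qquad\omega(A)=u_F(A)\prod_{i=1}^N\beta_i(A\cap M_i).
\]
Here $\sigma_i$ is substituted for $x_i$, and $u_F(A)$ equals $1$ if $F\subset A$ and $0$ otherwise. Finally, adjoin one more point $w$ and define
\[
\lambda(A)=\gamma(A),\qquad\lambda(A\cup w)=\gamma(A)+\omega(A)\qquad(A\subset Z).
\]

\begin{lemma}\label{link}
The set function $\lambda$ is $k$-extreme on $Z\cup w$.
\end{lemma}

\begin{proof}
By Lemmas \ref{block} and \ref{subst}, each $e_i[\sigma_i]$ is $k$-extreme. If $F\neq\emptyset$, then $u_F$ is $(k-1)$-extreme on $F$, because its summands vanish on all proper subsets of $F$. The same two lemmas therefore show that $\omega$ is $(k-1)$-extreme.

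We first check that $\lambda$ is $k$-monotone. Let $1\leq|J|\leq k$ and $A\subset Z\setminus J$. If $w\in J$, then $\Delta_J\lambda(A)=\Delta_{J\setminus w}\omega(A)\geq0$. If $w\notin J$, then
\[
\Delta_J\lambda(A)=\Delta_J\gamma(A)\geq0,\qquad\Delta_J\lambda(A\cup w)=\Delta_J\gamma(A)+\Delta_J\omega(A).
\]
The number $\Delta_J\omega(A)$ is the product of the corresponding differences of the factors of $\omega$. It can be negative only if, for some $i$,
\[
J\subset M_i,\quad|J|=k,\quad A\cap M_i=\emptyset\quad\text{and}\quad F\subset A.
\]
In this case (\ref{chain}) and (\ref{ports}) give
\begin{equation}
\Delta_J\gamma(A)=\frac{n_i}{d_i}\,d_i\kappa_i=n_i\kappa_i,\qquad\Delta_J\omega(A)\geq-n_i\kappa_i,\label{lock}
\end{equation}
with equality when $A=Z\setminus M_i$. So $\lambda$ is $k$-monotone.

Let $\rho$ be a summand of $\lambda$. Both $\rho$ and $\lambda-\rho$ are superadditive on disjoint sets, while $\lambda(A)=\sum_i\lambda(A\cap Z_i)$ for $A\subset Z$. Hence $\rho(A)=\sum_i\rho(A\cap Z_i)$. By the extremality of $e_i[\sigma_i]$, there are numbers $a_i$ such that
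\[
\rho(A)=\sum_{i=1}^Na_i\frac{n_i}{d_i}\,e_i[\sigma_i](A\cap Z_i),\qquad A\subset Z.
\]
Since $\lambda(\{w\})=0$, the function $A\mapsto\rho(A\cup w)-\rho(A)$ vanishes at $\emptyset$. It is a summand of $\omega$ in $\mathcal C_{k-1}(Z)$, and so equals $t\omega$ for some $t$.

Now take $J\subset M_i$ with $|J|=k$, and $A=Z\setminus M_i$. By (\ref{lock}), $\Delta_J\lambda(A\cup w)=0$. Then (\ref{tight}) yields
\[
0=\Delta_J\rho(A\cup w)=(a_i-t)\,n_i\kappa_i.
\]
Thus $a_i=t$ for every $i$, and $\rho=t\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
The extreme points of a metrizable compact convex set always form a $G_\delta$ set. By Lemma \ref{basic}, it suffices to approximate a capacity $\mu\in\Ch_k(E)$, where $E\subset X$ is finite. Write $\mu=\sum_{i=1}^N\alpha_ie_i$ as a convex combination, with positive weights, of vertices of the polytope $\Ch_k(E)$. Regard $e_i$ as defined on its own copy $E_i$ of $E$. Construct $\lambda$ as above, with $n_i=\lceil R\alpha_id_i\rceil$ and $R$ large.

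Define $\tau:Z\cup w\rightarrow E$ as follows. Each point of $F_i$ goes to the point of which it is a copy, $M_i$ goes to the point of which $x_i$ is a copy, and $w$ goes anywhere. Then
\[
\tau\#\lambda=\sum_{i=1}^N\frac{n_i}{d_i}\,e_i+\theta,\qquad0\leq\theta\leq1.
\]
Put $\lambda'=\lambda/\lambda(Z\cup w)$. Since $n_i/d_i=R\alpha_i+O(1)$, we have $\tau\#\lambda'\rightarrow\mu$ as $R\rightarrow\infty$.

As $X$ is perfect, there are injections $\iota:Z\cup w\rightarrow X$ arbitrarily close to $\tau$. The capacities $\iota\#\lambda'$ then come arbitrarily close to $\tau\#\lambda'$. They are extreme in $\Ch_k(X)$ by Lemmas \ref{link} and \ref{basic}$(c)$.
\end{proof}

\begin{remark}
For $k=2$ one could also argue by truncating matroids. Integer polymatroids are quotients of matroids \cite{He}, and the rank functions of connected matroids are extreme \cite{Ng}. Adjoining a point and rescaling until inequalities become tight is also the principle behind the construction of \cite{LPP} for $k=2$.
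\end{remark}

\section{The transport plans of typical capacities}

The next lemma connects extreme points with transport. It is analogous to the fact that an ergodic system is disjoint, in the sense of Furstenberg \cite{Fu}, from every identity system.

\begin{lemma}\label{split}
$(a)$ If $\pi$ is a supermodular capacity and $\pi(H)+\pi(H^c)=1$, then $\pi(S)=\pi(S\cap H)+\pi(S\setminus H)$ for all Borel sets $S$.

$(b)$ Let $\mu$ be an extreme point of $\Ch_k(X)$, let $\nu\in\Ch_k(Y)$, and suppose that $\nu(B)+\nu(Y\setminus B)=1$. Then $\pi(A\times B)=\mu(A)\nu(B)$ for all $\pi\in\Pi_k(\mu,\nu)$ and all Borel sets $A$.
\end{lemma}

\begin{proof}
Adding the inequalities
\begin{align*}
\pi(S)+\pi(H)&\leq\pi(S\cup H)+\pi(S\cap H),\\
\pi(S\cup H)+\pi(H^c)&\leq1+\pi(S\setminus H)
\end{align*}
gives one inequality in $(a)$. The other is superadditivity.

For $(b)$, take $H=X\times B$. Then $\mu(A)=\pi(A\times B)+\pi(A\times(Y\setminus B))$, and both terms are $k$-monotone in $A$. Apply Lemma \ref{basic}$(c)$.
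\end{proof}

\begin{theorem}\label{unique}
If $\mu$ is an extreme point of $\Ch_k(X)$, then
\begin{equation}
\Pi_k(\mu,\nu)=\{\mu\otimes\nu\}\label{one}
\end{equation}
for every probability measure $\nu$ on every compact metric space $Y$. In particular, if $X$ is perfect, this holds for a typical $\mu\in\Ch_k(X)$. Conversely, if $(\ref{one})$ holds for one probability measure $\nu$ that is not a Dirac mass, then $\mu$ is extreme.
\end{theorem}

\begin{proof}
Let $\mu$ be extreme, $\pi\in\Pi_k(\mu,\nu)$ and $f\in C(X\times Y)$. Partition $Y$ into Borel sets $B_1,\dots,B_n$ of small diameter, choose $y_i\in B_i$, and put $f_0(x,y)=f(x,y_i)$ for $y\in B_i$. By Lemma \ref{split},
\[
\pi(\{f_0\geq t\})=\sum_i\pi(\{f(\cdot,y_i)\geq t\}\times B_i)=\sum_i\nu(B_i)\,\mu(\{f(\cdot,y_i)\geq t\}).
\]
Hence $\Ci f_0\,d\pi=\sum_i\nu(B_i)\,\Ci f(\cdot,y_i)\,d\mu$. Letting the diameters tend to zero, we find that $\Ci f\,d\pi$ is given by (\ref{prod}). This proves (\ref{one}). The assertion about typical capacities follows from Theorem \ref{dense}.

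Conversely, suppose that $\mu=(\rho+\rho')/2$ with $\rho\neq\rho'$ in $\Ch_k(X)$. Choose $B$ with $0<b=\nu(B)\leq1/2$. Then $\rho''=(\mu-b\rho)/(1-b)$ belongs to $\Ch_k(X)$, and
\[
b\,\rho\otimes\nu(\cdot\,|B)+(1-b)\,\rho''\otimes\nu(\cdot\,|Y\setminus B)\in\Pi_k(\mu,\nu).
\]
Testing on products $f(x)g(y)$ of nonnegative continuous functions shows that this plan differs from $\mu\otimes\nu$, because $\rho\neq\mu$.
\end{proof}

\begin{corollary}\label{unstable}
Let $X$ be perfect and let $\nu$ be a probability measure. For every $\mu\in\Ch_k(X)$,
\[
\limsup_{\mu'\rightarrow\mu}V_k(\mu',\nu)=\Cost(\mu\otimes\nu).
\]
Thus $V_k(\cdot,\nu)$ is continuous at $\mu$ if and only if the product plan is optimal. If there is a probability measure $P$ on $X$ for which $P\otimes\nu$ is not optimal in the classical problem, then $V_k(\cdot,\nu)$ is discontinuous at $P$ and on a dense set.
\end{corollary}

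\begin{proof}
The continuous function $\mu'\mapsto\Cost(\mu'\otimes\nu)$ majorizes the lower semicontinuous function $V_k(\cdot,\nu)$, and the two agree on a dense set. This proves the first two assertions. If a classical plan $\pi$ is cheaper than $P\otimes\nu$, then $(1-\varepsilon)\mu\otimes\nu+\varepsilon\pi$ is cheaper than the product of $(1-\varepsilon)\mu+\varepsilon P$ and $\nu$. This holds for every $\mu$ and every $\varepsilon\in(0,1]$.
\end{proof}

For example, let $\nu$ be Lebesgue measure on $[0,1]$ and $c(x,y)=(x-y)^2$. Then $V_k(\nu,\nu)=0$, whereas $V_k(\mu_n,\nu)\rightarrow1/6$ for every sequence of extreme capacities $\mu_n\rightarrow\nu$. In this example no expression that is continuous in $\mu$, such as $D(\mu,\nu)$, can agree with $V_k(\mu,\nu)$ on a nonempty open set.

We now let both marginals vary, in the setting of \cite{GN}. Recall that a set $S\subset X\times Y$ is \emph{$c$-cyclically monotone} if $\sum_ic(x_i,y_i)\leq\sum_ic(x_{\sigma(i)},y_i)$ for all finite families of points $(x_i,y_i)\in S$ and all permutations $\sigma$.

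\begin{theorem}\label{pairs}
Let $X$ and $Y$ be perfect. For a typical pair $(\mu,\nu)\in\Ch_2(X)\times\Ch_2(Y)$, every plan in $\Pi_2(\mu,\nu)$ has support $X\times Y$. For such a pair and every continuous cost $c$, the following conditions are equivalent:

$(a)$ $V_2(\mu,\nu)=D(\mu,\nu)$;

$(b)$ some plan that is optimal in $\Pi_2(\mu,\nu)$ has $c$-cyclically monotone support;

$(c)$ $c(x,y)=\varphi(x)+\psi(y)$ for some $\varphi\in C(X)$ and $\psi\in C(Y)$.

\noindent For each fixed cost that is not of this form, the pairs with $V_2(\mu,\nu)>D(\mu,\nu)$ form a dense open set.
\end{theorem}

\begin{proof}
Let $U\subset X$ and $W\subset Y$ be nonempty open sets. Denote by $\mathcal O(U,W)$ the set of pairs $(\mu,\nu)$ such that $\pi(U\times W)>0$ for all $\pi\in\Pi_2(\mu,\nu)$. Its complement is the image of the compact set $\{\pi\in\Ch_2(X\times Y):\pi(U\times W)=0\}$ under the marginal map. So $\mathcal O(U,W)$ is open.

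We show that it is dense. The condition $\mu(U)>0$ is open, and it is dense because one can mix in a Dirac mass. By Theorem \ref{dense}, the extreme capacities $\mu$ with $\mu(U)>0$ are therefore dense. Next consider the capacities $\nu=(1-\varepsilon)\nu_0+\varepsilon\delta_y$, where $0<\varepsilon<1$, $y\in W$, and $\nu_0\in\Ch_2(Y)$ is carried by a finite set not containing $y$. Since $W$ is infinite, they are dense in $\Ch_2(Y)$. They satisfy $\nu(\{y\})+\nu(Y\setminus\{y\})=1$. For such $\mu$ and $\nu$, Lemma \ref{split} gives
\[
\pi(U\times W)\geq\pi(U\times\{y\})=\varepsilon\mu(U)>0\qquad\text{for all }\pi\in\Pi_2(\mu,\nu).
\]
Intersecting the sets $\mathcal O(U,W)$ over countable bases of $X$ and $Y$ proves the first assertion.

Fix a pair in this intersection. Optimal plans exist by Lemma \ref{exist}. If $(c)$ holds, then every set is $c$-cyclically monotone, and Lemma \ref{exist} gives
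\[
V_2(\mu,\nu)\leq\Ci\varphi\,d\mu+\Ci\psi\,d\nu\leq D(\mu,\nu).
\]
So $(c)$ implies both $(a)$ and $(b)$.

If $(b)$ holds, then $c(x,y)+c(x',y')\leq c(x',y)+c(x,y')$ for all $x,x',y,y'$. Exchanging $x$ and $x'$ shows that equality holds, and $(c)$ follows by fixing $(x',y')$.

Suppose that $(a)$ holds. Take an optimal plan $\pi$ and an optimal dual pair $(\varphi,\psi)$, and put $h(x,y)=c(x,y)-\varphi(x)-\psi(y)\geq0$. By superadditivity,
\[
V_2(\mu,\nu)\geq\Ci h\,d\pi+D(\mu,\nu),
\]
so $\Ci h\,d\pi=0$. As $h$ is continuous and $\pi$ has full support, $h=0$. This is $(c)$.

The last assertion follows because $V_2-D$ is lower semicontinuous.
\end{proof}

\begin{remark}
Theorem \ref{pairs} disproves (\ref{dual}). The cyclical monotonicity argument in \cite[Theorem 4]{GN} compares a supermodular plan with a competitor that is not shown to be supermodular. It therefore does not apply to plans that are optimal only within $\Pi_2(\mu,\nu)$, and these are the plans that occur in (\ref{dual}).
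\end{remark}

\begin{remark}
The restriction to finite $k$ is essential. Suppose that $\mu$ and $\nu$ are $k$-monotone for all $k$. By \cite{Ch}, there are random nonempty compact sets $K$ and $L$ with $\Ci\varphi\,d\mu=\mathbb E\min_K\varphi$ and $\Ci\psi\,d\nu=\mathbb E\min_L\psi$. Each coupling of $K$ and $L$ yields a plan, monotone of all orders, of cost $\mathbb E\min_{K\times L}c$. For the classical problem with cost $\min_{K\times L}c$, conjugate potentials have the form $\min_K\varphi$ and $\min_L\psi$, as one sees by interchanging minima. Taking singletons gives $\varphi(x)+\psi(y)\leq c(x,y)$. Classical duality therefore yields $V_k(\mu,\nu)=D(\mu,\nu)$. On this class the optimal cost is thus continuous.
\end{remark}

\section{Kantorovich's problem as a relaxation of Monge's problem}

Let $\mu\in\Ch_2(X)$ and let $T:X\rightarrow Y$ be a Borel map. Denote by $\pi_T\in\Ch_2(X\times Y)$ the regularization of $(\mathrm{id},T)\#\mu$, so that
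\[
\Ci f\,d\pi_T=\Ci_Xf(x,T(x))\,d\mu,\qquad f\in C(X\times Y).
\]
If $T\#\mu=\nu\in\Ch_2(Y)$, then $\pi_T\in\Pi_2(\mu,\nu)$. For capacities, the absence of atoms does not provide enough maps. For instance, every image of a distorted probability $P^\alpha$ is again the $\alpha$-th power of a probability measure. Typical capacities have many more images.

Call a capacity on a finite set \emph{strictly supermodular} if all its differences $\Delta_J$ with $|J|\in\{1,2\}$ are positive.

\begin{theorem}\label{monge}
Let $X$ be perfect. A typical $\mu\in\Ch_2(X)$ has the following properties, for every compact metric space $Y$, every $\nu\in\Ch_2(Y)$ and every continuous cost $c$.

$(a)$ Every $\pi\in\Pi_2(\mu,\nu)$ is the limit of a sequence $\pi_{T_n}$. The number $V_2(\mu,\nu)$ is the least value of $\liminf_n\Cost(\pi_{T_n})$ over all sequences of Borel maps such that $T_n\#\mu\rightarrow\nu$ on $C(Y)$.

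$(b)$ If $Y$ is finite and $\nu$ is strictly supermodular, then the approximating maps can be chosen with $T_n\#\mu=\nu$. Consequently,
\[
V_2(\mu,\nu)=\inf\Big\{\Ci_Xc(x,T(x))\,d\mu:T\#\mu=\nu\Big\}.
\]

$(c)$ If $\nu$ is a probability measure other than a Dirac mass, then no Borel map satisfies $T\#\mu=\nu$.
\end{theorem}

The category argument is contained in the following lemma.

\begin{lemma}\label{approx}
Let $X$ be perfect. A typical $\mu\in\Ch_2(X)$ has the following property. Suppose that $Y$ is finite, $\pi\in\Ch_2(X\times Y)$ has first marginal $\mu$, $f_1,\dots,f_n\in C(X\times Y)$ and $\varepsilon>0$. Then there are a Borel map $T:X\rightarrow Y$ and an open set $G$ such that $T$ is continuous on $G$, $\mu(G)>1-\varepsilon$, and
\[
\Big|\Ci f_j\,d\pi_T-\Ci f_j\,d\pi\Big|<\varepsilon,\qquad j=1,\dots,n.
\]
\end{lemma}

\begin{proof}
It is enough to consider $Y=\{1,\dots,m\}$, rational $\varepsilon$, and functions $f_j$ from a fixed countable dense subset of $C(X\times Y)$. Take such data, together with open intervals $I_1,\dots,I_n$ having rational endpoints. Let $\mathcal O$ be the interior of the set of those $\mu$ for which there are a Borel map $T$ and an open set $G$, with $T$ continuous on $G$, such that
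\[
\mu(G)>1-\varepsilon\quad\text{and}\quad\Ci f_j(x,T(x))\,d\mu\in I_j\text{ for all }j.
\]
There are countably many sets $\mathcal O$, and their boundaries are closed and nowhere dense. A typical $\mu$ lies on none of these boundaries. It thus suffices to prove that $\mu\in\overline{\mathcal O}$ whenever $\mu$ is the first marginal of some $\pi\in\Ch_2(X\times Y)$ with $\Ci f_j\,d\pi\in I_j$ for all $j$.

Approximate $\pi$ by $\pi'\in\Ch_2(X\times Y)$, carried by finitely many points $(x_l,y_l)$ and still satisfying $\Ci f_j\,d\pi'\in I_j$. Since $X$ is perfect, we may arrange that the $x_l$ are distinct. The first marginal $\mu'$ of $\pi'$ is as close to $\mu$ as we wish.

Let $G$ be a union of open balls around the points $x_l$ with pairwise disjoint closures. Put $T=y_l$ on the ball around $x_l$, and let $T$ be constant outside $G$. By Tietze's theorem there are $g_j\in C(X)$ with $g_j(x)=f_j(x,T(x))$ on $G$. Then $\Ci g_j\,d\mu'=\Ci f_j\,d\pi'$ and $\mu'(G)=1$. As $\mu''\rightarrow\mu'$, lower semicontinuity gives $\mu''(G)\rightarrow1$, and (\ref{close}) gives
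\[
\Ci f_j(x,T(x))\,d\mu''\rightarrow\Ci g_j\,d\mu'\in I_j.
\]
Hence $\mu'\in\mathcal O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{monge}]
Let $\mu$ be extreme and have the property in Lemma \ref{approx}. By Theorem \ref{dense}, such capacities are typical.

$(a)$ Let $\tau:Y\rightarrow Y$ be a Borel map with finite range, uniformly close to the identity. The regularization of $(\mathrm{id}\times\tau)\#\pi$ on $X\times\tau(Y)$ has first marginal $\mu$ and is close to $\pi$. By Lemma \ref{approx}, it is a limit of plans $\pi_T$. Hence so is $\pi$. Conversely, if $T_n\#\mu\rightarrow\nu$, then every limit point of $(\pi_{T_n})$ belongs to $\Pi_2(\mu,\nu)$. This gives the assertion about $V_2$.

$(b)$ We remove the error in the second marginal by successive corrections. Let $\|\cdot\|$ be the supremum norm. Since $\nu$ is strictly supermodular, there is $\delta>0$ with the following property: if $\nu'\in\Ch_2(Y)$, $0<\eta<1$ and $\|\nu'-\nu\|<\delta\eta$, then
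\begin{equation}
\nu=(1-\eta)\nu'+\eta\nu''\quad\text{for some }\nu''\in\Ch_2(Y).\label{corr}
\end{equation}
Indeed, $\nu''=\nu+\frac{1-\eta}{\eta}(\nu-\nu')$ lies within $\delta$ of $\nu$.

Fix $\pi\in\Pi_2(\mu,\nu)$, functions $f_1,\dots,f_m\in C(X\times Y)$ and $\varepsilon\in(0,1)$. Put $\eta_n=2^{-n}\varepsilon$. We construct Borel maps $T_n$, continuous on open sets $G_n$, such that
\begin{equation}
\mu(G_n)>1-\eta_n,\quad\|T_n\#\mu-\nu\|<\delta\eta_n,\quad\mu(\{T_{n+1}=T_n\})>1-2\eta_n.\label{ind}
\end{equation}
The indicators of the sets $X\times B$ are continuous, and we always include them among the test functions in Lemma \ref{approx}. Applied to $\pi$, that lemma gives $T_1$ and $G_1$ satisfying the first two conditions, with $|\Ci f_j\,d\pi_{T_1}-\Ci f_j\,d\pi|<\varepsilon$ for all $j$.

Given $T_n$ and $G_n$, apply (\ref{corr}) with $\nu'=T_n\#\mu$ and $\eta=\eta_n$. By Lemma \ref{exist} there is $\pi''\in\Pi_2(\mu,\nu'')$, and then
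\[
\pi_n=(1-\eta_n)\pi_{T_n}+\eta_n\pi''\in\Pi_2(\mu,\nu).
\]
Choose a continuous function $h:X\rightarrow[0,1]$ with compact support in $G_n$ and $\Ci h\,d\mu>1-\eta_n$. Let $f(x,y)=h(x)$ if $y=T_n(x)$, and $f(x,y)=0$ otherwise. Then $f$ is continuous and $\Ci f\,d\pi_n>1-2\eta_n$. Apply Lemma \ref{approx} to $\pi_n$, with $f$ among the test functions. We obtain $T_{n+1}$ and $G_{n+1}$ satisfying the first two conditions in (\ref{ind}) for the index $n+1$, and also
\[
\mu(\{T_{n+1}=T_n\})\geq\Ci f(x,T_{n+1}(x))\,d\mu>1-2\eta_n.
\]
This completes the construction.

Let $H_n=\bigcap_{l\geq n}\{T_{l+1}=T_l\}$. Supermodularity and upper continuity give $\mu(H_n)\geq1-4\eta_n$. Define $T=T_n$ on $H_n$, and let $T$ be constant outside $\bigcup_nH_n$. By (\ref{close}), $\|T\#\mu-T_n\#\mu\|\leq4\eta_n$ for all $n$, so $T\#\mu=\nu$. Since $T=T_1$ on $H_1$, the same inequality gives
\[
\Big|\Ci f_j\,d\pi_T-\Ci f_j\,d\pi\Big|\leq\varepsilon+4\varepsilon\|f_j\|.
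\]
As $\varepsilon$ and the $f_j$ were arbitrary, $(b)$ follows.

$(c)$ If $T\#\mu=\nu$, there is a Borel set $A$ with $\mu(A)+\mu(A^c)=1$ and $0<\mu(A)<1$. By Lemmas \ref{split}$(a)$ and \ref{basic}$(c)$, we have $\mu(S\cap A)=\mu(A)\mu(S)$ for all $S$. Taking $S=A^c$ gives a contradiction.
\end{proof}

\section{The case of finite spaces}

On finite spaces the transport problem is a linear program. The instability found above now appears as an extreme sensitivity to the data.

Fix integers $N\geq2$ and $r\geq1$. Let $Y=\{1,\dots,N\}$ and $X=Y\cup Z$, where $Z$ is a set of $2r$ further points. Let $\nu$ be the uniform probability on $Y$, and let $c(x,y)$ be $0$ if $x=y$ and $1$ otherwise. Put $v(B)=\max(|B|-r,0)$ and
\[
\mu(L\cup B)=\frac{|L|\,v(B)}{Nr},\qquad L\subset Y,\ B\subset Z.
\]
For $B_0\subset Z$ with $|B_0|=r$, let $\mu_{B_0}$ be obtained from $\mu$ by raising the single value at $Y\cup B_0$ from $0$ to $1/(Nr)$.

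\begin{theorem}\label{finite}
The set functions $\mu$ and $\mu_{B_0}$ are supermodular capacities, and
\[
V_2(\mu,\nu)=0,\qquad V_2(\mu_{B_0},\nu)=1-\frac1N,\qquad D(\mu_{B_0},\nu)=0.
\]
Suppose that a randomized algorithm queries the values of an unknown $\mu'\in\Ch_2(X)$ and, with probability at least $2/3$, returns $V_2(\mu',\nu)$ with error less than $\frac12(1-\frac1N)$. Then in the worst case it makes at least $\frac13\binom{2r}{r}$ queries.
\end{theorem}

\begin{proof}
Put $\mu_y(L\cup B)=\chi_L(y)v(B)/r$. These are supermodular capacities with average $\mu$. The plan $S\mapsto N^{-1}\sum_y\mu_y(S^y)$ belongs to $\Pi_2(\mu,\nu)$ and has cost $0$.

Let $g=Nr\mu$, $g_0=Nr\mu_{B_0}$ and $S_0=Y\cup B_0$. The value at $S_0$ occurs with a minus sign only in the second differences $\Delta_{\{a,b\}}(S_0\setminus a)$ with $a\in S_0$ and $b\in Z\setminus B_0$. For $g$, these equal $1$ if $a\in Y$ and $N$ if $a\in B_0$. So $g_0$ is supermodular. Being nonnegative, it is also monotone. Moreover,
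\begin{equation}
\Delta_{\{y,b\}}g_0(S_0\setminus y)=0\qquad(y\in Y,\ b\in Z\setminus B_0).\label{last}
\end{equation}

Next, $v$ is $2$-extreme. Indeed, a summand $\rho$ of $v$ vanishes on sets of size at most $r$, and its second differences vanish at sets of size at least $r$. Hence $\rho(B\cup z)-\rho(B)=p_z$ is independent of $B$ when $|B|\geq r$ and $z\notin B$. If $|B|=r+1$, then $\rho(B)=p_z$ for every $z\in B$. So all the $p_z$ are equal, and $\rho$ is a multiple of $v$.

Now let $\rho$ be a summand of $g_0$. For each $y\in Y$, the function $B\mapsto\rho(B\cup y)$ is a summand of $v$, and so equals $a_yv$ for some $a_y$. For $B\neq B_0$, the function $L\mapsto g_0(L\cup B)$ is additive, and by (\ref{tight}) so is $L\mapsto\rho(L\cup B)$. Also $\rho(L\cup B_0)=0$ for $L\neq Y$. Therefore
\[
\rho(L\cup B)=v(B)\sum_{y\in L}a_y\qquad\text{whenever }L\cup B\neq S_0.
\]
By (\ref{last}) and (\ref{tight}), $a_y=\rho(S_0)$ for all $y$. Thus $\mu_{B_0}$ is extreme, and Theorem \ref{unique} gives
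\[
V_2(\mu_{B_0},\nu)=\frac1N\sum_{y\in Y}\mu_{B_0}(X\setminus y)=1-\frac1N.
\]
Since $\mu_{B_0}(A)\leq\nu(A\cap Y)$ for all $A$, every admissible dual pair has value at most $N^{-1}\sum_y(\varphi(y)+\psi(y))\leq0$. The pair $\varphi=\psi=0$ attains this bound.

The last assertion follows from the standard hidden set argument. The algorithm must distinguish $\mu$ from each $\mu_{B_0}$. So, on input $\mu$, it must query each of the $\binom{2r}{r}$ sets $Y\cup B_0$ with probability at least $1/3$.
\end{proof}

\begin{remark}
When $\nu$ is a probability measure, Theorem \ref{unique} gives the typical value of $V_2(\mu,\nu)$ in closed form. We do not know a closed formula when both marginals are typical. In that case, for every cost that is not a sum of functions of one variable, the value lies strictly above $D(\mu,\nu)$ and is at most the iterated integral of Lemma \ref{exist}.
\end{remark}

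\begin{thebibliography}{99}

\bibitem{Amb} L. Ambrosio, Lecture notes on optimal transport problems, in: \emph{Mathematical Aspects of Evolving Interfaces}, Lecture Notes in Math. 1812, Springer, 2003, 1--52.

\bibitem{BG} K. B\'erczi, B. Geh\'er, A. Imolay, L. Lov\'asz, B. Maga and T. Schwarcz, Matroid products via submodular coupling, arXiv:2411.02197; extended abstract in Proc. STOC 2025.

\bibitem{Ca} M. Caprio, Optimal transport for $\epsilon$-contaminated credal sets, Proc. ISIPTA 2025; arXiv:2410.03267.

\bibitem{CJ} A. Chateauneuf and J.-Y. Jaffray, Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion, Math. Social Sci. \textbf{17} (1989), 263--283.

\bibitem{Ch} G. Choquet, Theory of capacities, Ann. Inst. Fourier \textbf{5} (1954), 131--295.

\bibitem{DC} J. De Bock and G. de Cooman, Extreme lower previsions, J. Math. Anal. Appl. \textbf{421} (2015), 1042--1080.

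\bibitem{Den} D. Denneberg, \emph{Non-Additive Measure and Integral}, Kluwer, 1994.

\bibitem{Ed} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: \emph{Combinatorial Structures and their Applications}, Gordon and Breach, 1970, 69--87.

\bibitem{EW} L. G. Epstein and T. Wang, ``Beliefs about beliefs'' without probabilities, Econometrica \textbf{64} (1996), 1343--1373.

\bibitem{Fu} H. Furstenberg, Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation, Math. Systems Theory \textbf{1} (1967), 1--49.

\bibitem{GN} S. G. Gal and C. P. Niculescu, Kantorovich's mass transport problem for capacities, Proc. Romanian Acad. Ser. A \textbf{20} (2019), 337--345.

\bibitem{GSZ} M. Ghossoub, D. Saunders and K. S. Zhang, Bounds on Choquet risk measures in finite product spaces with ambiguous marginals, arXiv:2212.01533.

\bibitem{He} T. Helgason, Aspects of the theory of hypermatroids, in: \emph{Hypergraph Seminar}, Lecture Notes in Math. 411, Springer, 1974, 191--213.

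\bibitem{Jo} S. Johansen, The extremal convex functions, Math. Scand. \textbf{34} (1974), 61--68.

\bibitem{K} L. V. Kantorovich, On the translocation of masses, C. R. (Doklady) Acad. Sci. URSS \textbf{37} (1942), 199--201.

\bibitem{LPP} G. Loho, A. Padrol and G. Poullot, Many rays of the submodular cone, arXiv:2510.03177.

\bibitem{LPV} S. Lorenzini, D. Petturiti and B. Vantaggi, Optimal transport in Dempster--Shafer theory and Choquet--Wasserstein pseudo-distances, Proc. IPMU 2024, Springer.

\bibitem{Ng} H. Q. Nguyen, Semimodular functions and combinatorial geometries, Trans. Amer. Math. Soc. \textbf{238} (1978), 355--383.

\bibitem{OV} G. L. O'Brien and W. Vervaat, Capacities, large deviations and loglog laws, in: \emph{Stable Processes and Related Topics}, Birkh\"auser, 1991, 43--83.

\bibitem{Po} E. T. Poulsen, A simplex with dense extreme points, Ann. Inst. Fourier \textbf{11} (1961), 83--87.

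\bibitem{Pr} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{43} (2007), 1--13.

\bibitem{Sh} L. S. Shapley, Cores of convex games, Internat. J. Game Theory \textbf{1} (1971), 11--26.

\bibitem{To} V. Torra, The transport problem for non-additive measures, European J. Oper. Res. \textbf{311} (2023), 679--689.

\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Zh} L. Zhou, Integral representation of continuous comonotonically additive functionals, Trans. Amer. Math. Soc. \textbf{350} (1998), 1811--1822.

\end{thebibliography}
\end{document}
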